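# A quasianalyticity dichotomy for the primal-dual partition in linear semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A continuous linear semi-infinite program and its Haar dual are in one of six duality states. When all the data may be perturbed, the state is known to be stable for an open dense set of problems. We ask whether this remains true inside an arbitrary continuous family of problems. For $n\ge2$ variables, a cube as index set, and coefficients in a Denjoy–Carleman class with strongly log-convex weights, we prove that it holds in all families over Baire spaces if and only if the class is quasianalytic. The same condition characterizes the existence of a gap-free dual with a $\sigma$-compact space of variables and $F_\sigma$ constraints. It also characterizes the existence of a sampling method that converges to the optimal value of every problem. For quasianalytic data, in particular analytic data, we give such a dual and such a method explicitly, with no constraint qualification. For continuous data on any infinite compact Hausdorff index set, and for each non-quasianalytic class, we determine all the pairs of value functions and all the partitions that occur in families over metrizable spaces. This gives the exact Borel class of each state and, for $n\ge3$, a line segment of $C^\infty$ problems in which all six states are dense.

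**Key words** linear semi-infinite programming – stability – duality gap – quasianalytic classes – Borel hierarchy

## 1 Introduction

Fix an integer $n\ge2$ and a non-empty compact Hausdorff space $T$. A *parameter*
$$\pi=(a,b,c)\in\Pi:=\mathcal C(T)^n\times\mathcal C(T)\times\mathbb R^n$$
determines the linear semi-infinite programming (LSIP) problem
$$P:\quad \text{Min } c'x\quad\text{s.t. } a_t'x\ge b_t,\ t\in T,$$
and its Haar dual
$$D:\quad \text{Max } \sum_{t\in T}\lambda_tb_t\quad\text{s.t. } \sum_{t\in T}\lambda_ta_t=c,$$
where $\lambda:T\to\mathbb R_+$ has finite support. We give $\Pi$ the sup norm. The optimal values satisfy $v^D(\pi)\le v^P(\pi)$, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

Each of the two problems is inconsistent (I), bounded (B) or unbounded (U). The resulting six *duality states* form the *primal-dual partition* of Table 1.

| | $v^P=+\infty$ | $v^P\in\mathbb R$ | $v^P=-\infty$ |
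|---|---|---|---|
| $v^D=-\infty$ | $\Pi_{II}$ | $\Pi_{BI}$ | $\Pi_{UI}$ |
| $v^D\in\mathbb R$ | $\Pi_{IB}$ | $\Pi_{BB}$ | |
| $v^D=+\infty$ | $\Pi_{IU}$ | | |

Table 1

Goberna and Todorov [8, 9] characterized the interiors of these sets and showed that the non-empty ones are neither open nor closed. They concluded that most problems are stable, in the sense that the state is locally constant on an open dense subset of $\Pi$. Finer partitions, which record solvability, are studied in [1].

These results allow every coefficient to move. In a model, the perturbations usually have to respect equations, symmetries or interpolation conditions. For instance, if $(a_t,b_t)$ must vanish at a given index, then no consistent problem of the model is stable in $\Pi$.

We therefore consider *families*, that is, continuous maps $p\mapsto\pi(p)$ from a topological space $X$ into $\Pi$. A point $p\in X$ is *stable* if the state of $\pi(\cdot)$ is constant near $p$. Our question is: **for which classes of data are most problems stable in every family?** Generic stability is well understood when the whole family is semialgebraic or, more generally, definable [3, 12]. Such families are finite-dimensional. Here nothing but continuity is required of the dependence on $p$.

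The question turns out to be tied to two older ones. The first is whether $D$ can be replaced by a dual without gap. Asymptotic duals achieve this by means of infinite sequences of multipliers [5]; see also [14]. Exact duals with finitely many variables are known in semidefinite programming [17], and in finite-dimensional conic programming if non-closed cones are admitted [16]. For an interval $T$ and finite orders of immobility, [15] gives optimality criteria without constraint qualification, based on derivatives in $t$. The second question is whether some method computes $v^P$ for every problem. Plain discretization fails when there is a duality gap [6], [7, Chapter 8].

Our main result, Theorem 5, answers the three questions on the scale of Denjoy–Carleman classes on a cube, which contains the analytic and the Gevrey classes. Each answer is positive exactly when the class is quasianalytic.

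The paper is organized as follows. Section 2 collects the tools. Section 3 treats a class of *tame* data, which includes the quasianalytic ones. In every family of such problems over a Baire space, the state, the values and the primal solution sets are stable on an open dense set. Section 4 gives an exact dual for smooth tame data, and a convergent discretization for tame data, on a cube of any dimension. Section 5 shows that for continuous data on an infinite index set, and for non-quasianalytic data, the value functions of a family obey no laws other than weak duality and two $F_\sigma$ conditions. Section 6 proves the dichotomy.

The tools are classical. Section 3 combines Łojasiewicz-type inequalities with the Baire category argument of the uniform boundedness principle, and it reaches quasianalytic data through a theorem of Rolin, Speissegger and Wilkie [18]. The systems in Section 5 elaborate the standard two-variable examples of duality gaps. Using Baire classes to rule out convergent methods goes back to Vinokurov [19]; compare also [10].

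## 2 Preliminaries

On the space of primal variables, $\|\cdot\|$ denotes the $\ell_1$ norm. Elsewhere it denotes the sup norm. We write $\alpha_+=\max\{\alpha,0\}$.

Let $N=\operatorname{cone}\{(a_t,b_t):t\in T\}$. We use two basic facts from [7]. The problem $P$ is inconsistent if and only if $(0_n,1)\in\operatorname{cl}N$. If $P$ is consistent, then $v^P\ge\alpha$ if and only if $(c,\alpha)\in\operatorname{cl}\big(N+\mathbb R_+(0_n,-1)\big)$.

Let $C_\pi$ be the convex hull of $0_{n+1}$ and the points $(a_t,b_t)$; it is compact. For $\alpha\in\mathbb R$ and $R\ge0$ we define the residuals
$$r_\pi(x,\alpha)=\max\Big\{0,\ c'x-\alpha,\ \max_{t\in T}(b_t-a_t'x)\Big\},$$
$$e^P_\pi(\alpha,R)=\min_{\|x\|\le R}r_\pi(x,\alpha),\qquad e^D_\pi(\alpha,R)=\min_{(y,\beta)\in RC_\pi}\max\{\|y-c\|,\ -\beta-\alpha\}.$$
To treat both problems at once, we let $(e,v)$ stand for either $(e^P,v^P)$ or $(e^D,-v^D)$.

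**Lemma 1** *The following statements hold:*

(i) *$e_\pi(\alpha,R)$ is non-negative and non-increasing in $\alpha$ and in $R$, and*
$$|e_{\pi^1}(\alpha_1,R)-e_{\pi^2}(\alpha_2,R)|\le(1+R)\|\pi^1-\pi^2\|+|\alpha_1-\alpha_2|.$$

(ii) *$v(\pi)=\inf\{\alpha: e_\pi(\alpha,R)=0\text{ for some }R\}$, and the infimum is attained if and only if the corresponding problem is solvable.*

(iii) *For every $\alpha\in\mathbb R$, the sets $\{v^P<\alpha\}$ and $\{v^D>\alpha\}$ are $F_\sigma$ in $\Pi$.*

*Proof* The points of $RC_\pi$ are the sums $\sum\lambda_t(a_t,b_t)$ with $\lambda\ge0$ and $\sum\lambda_t\le R$. Using the same $x$, or the same $\lambda$, for both parameters gives (i).

The residual $e^P_\pi(\alpha,R)$ vanishes if and only if $P$ has a feasible point of norm at most $R$ and value at most $\alpha$. The residual $e^D_\pi(\alpha,R)$ vanishes if and only if $D$ has a feasible point of total mass at most $R$ and value at least $-\alpha$. This gives (ii).

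Finally, $\{v<\alpha\}$ is the union of the closed sets $\{\pi:e_\pi(q,R)=0\}$, over rational $q<\alpha$ and $R\in\mathbb N$. ∎

Let $T\subset\mathbb R^d$. We call $\pi$ *tame* if the graph of $(a,b)$ is definable in some polynomially bounded o-minimal expansion of the real field. The structure may depend on $\pi$. For example, $\pi$ is tame if $T$ is semialgebraic and $a,b$ are analytic near $T$. We need the following properties of these structures [4].

- **(T1)** Sets and functions given by first-order formulas in definable objects are definable. A definable family of non-empty sets has a definable selection.
- **(T2)** If $h$ is a definable real function on a half-line $[R_0,\infty)$, then for every sufficiently large integer $k$ we have $|h(R)|\le R^k$ for all $R\ge k$.
- **(T3)** A bounded definable function $h$ on $(0,1)$ has a limit $h_0$ at $0$. Moreover, for some $k$, $|h(s)-h_0|\le s^{1/k}$ for all small $s$.

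By (T1) and Carathéodory's theorem, the residuals of a tame parameter are definable.

A *weight sequence* is a positive sequence $M=(M_k)_{k\ge0}$ with $1=M_0\le M_1$ that is strongly log-convex, meaning that $M_k/k!$ is log-convex. Then $M_{k-1}/M_k$ is decreasing and $kM_{k-1}\le M_k$. The sequence is *quasianalytic* if
$$\sum_k M_k/M_{k+1}=\infty .$$
For example, $M_k=k!\prod_{j=1}^k(\log(j+2))^\sigma$, with $\sigma\ge0$, is quasianalytic if and only if $\sigma\le1$.

For $T=[0,1]^d$, let $E_M$ consist of the restrictions to $T$ of the smooth functions $u$ on $(-1,2)^d$ with
$$\sup_{\nu,t}|\partial^\nu u(t)|/M_{|\nu|}<\infty .$$
With the quotient norm, $E_M$ is a Banach space that embeds continuously in $\mathcal C^\infty(T)$. We put $\Pi_M=E_M^n\times E_M\times\mathbb R^n$. A *family in $\Pi_M$* is a map that is continuous for the norm of $\Pi_M$.

**Lemma 2** *Let $M$ be a weight sequence.*

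(i) *If $M$ is quasianalytic, then every element of $\Pi_M$ is tame.*

(ii) *Otherwise, for every open set $I\subset(0,1)$ there is a non-negative $u\in E_M$, depending only on the first coordinate $t_1$, which is positive exactly when $t_1\in I$. The products of $u$ with polynomials in $t_1$ also belong to $E_M$.*

*Proof* (i) Consider the restrictions to cubes of the functions that satisfy bounds $|\partial^\nu u|\le A^{|\nu|+1}M_{|\nu|}$ on a neighborhood of the cube. By the main theorem of [18], for strongly log-convex quasianalytic $M$ these functions generate a polynomially bounded o-minimal structure.

(ii) Let $\theta_0\ge\theta_1\ge\dots>0$ be summable. By [11, Theorem 1.3.5], there is a non-zero smooth $u\ge0$, supported in $[0,\sum\theta_k]$, with $|u^{(k)}|\le2^k/(\theta_0\cdots\theta_k)$. Take $\theta_k=\min\{\theta_0,2M_{k-1}/M_k\}$ for $k\ge1$. Then $|u^{(k)}|\le CM_k$ for some $C$, and the length of the support tends to $0$ with $\theta_0$.

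Hence $I$ is the union of the sets of positivity of countably many translates of such functions. Their sum, with sufficiently small positive coefficients, is the required function. The last assertion follows from $(t_1u)^{(k)}=t_1u^{(k)}+ku^{(k-1)}$ and $kM_{k-1}\le M_k$. ∎

## 3 The partition for tame data

**Theorem 1** *Let $T\subset\mathbb R^d$ be compact. The tame parameters are covered by countably many closed sets $Z\subset\Pi$, each of which has the following properties for some $\eta=\eta(Z)>0$:*

(i) *The duality state, the solvability of $P$, the solvability of $D$, and the validity of $v^P=v^D$ are the same at all points of $Z$.*

(ii) *Each of $v^P$ and $v^D$, if finite on $Z$, is Hölder continuous on $Z$ with exponent $\eta$.*

(iii) *Let $S(\pi)$ denote either the feasible set or the optimal set of $P$. For each $R$ there are $C,\delta>0$ such that*
$$\operatorname{dist}(x,S(\pi^2))\le C\|\pi^1-\pi^2\|^\eta$$
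*whenever $\pi^1,\pi^2\in Z$, $\|\pi^1-\pi^2\|\le\delta$, $x\in S(\pi^1)$ and $\|x\|\le R$.*

*Proof* *The state.* Fix one of the two pairs $(e,v)$. For each integer $k\ge2$, define three subsets of $\Pi$ by requiring the following for all $R\ge k$:
$$\begin{aligned}
Z_k^+:&\quad e_\pi(R,R)\ge R^{-k};\\
Z_k^-:&\quad e_\pi(-R,R^k)=0;\\
Z_k^0:&\quad e_\pi(w+1/R,R^k)=0\ \text{ and }\ e_\pi(w-1/R,R)\ge R^{-k}.
\end{aligned}$$
In the last line the conditions must hold for some $w\in[-k,k]$ that is independent of $R$.

These sets are closed, by Lemma 1(i) and the compactness of $[-k,k]$. By monotonicity and Lemma 1(ii), we have $v=+\infty$ on $Z_k^+$, $v=-\infty$ on $Z_k^-$, and $v(\pi)=w$ on $Z_k^0$.

Every tame $\pi$ lies in one of these sets. To see this, put $h(\alpha)=1+\inf\{Q:e_\pi(\alpha,Q)=0\}$, which is finite for $\alpha>v(\pi)$. Then apply (T2):

- to $1/e_\pi(R,R)$, if $v(\pi)=+\infty$;
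- to $h(-R)$, if $v(\pi)=-\infty$;
- to $h(w+1/R)$ and $1/e_\pi(w-1/R,R)$, if $v(\pi)=w\in\mathbb R$.

Intersecting the sets obtained for $P$ with those obtained for $D$, we cover the tame parameters by countably many closed sets of constant state.

*The values.* Let $\pi^1,\pi^2\in Z_k^0$ have values $w_1,w_2$, and let $\varepsilon=\|\pi^1-\pi^2\|>0$. Put
$$\eta_0=\frac1{k(k+1)},\qquad R=(3\varepsilon)^{-\eta_0},\qquad Q=R^k,$$
so that $3\varepsilon Q^{k+1}=1$. If $R\ge k$, then $e_{\pi^2}(w_2+1/R,Q)=0$, and therefore
$$e_{\pi^1}(w_2+1/R,Q)\le2Q\varepsilon<Q^{-k}\le e_{\pi^1}(w_1-1/Q,Q).$$
By monotonicity, $w_2+1/R>w_1-1/Q$. By symmetry, $|w_1-w_2|\le2/R$. If $R<k$, then $|w_1-w_2|\le2k\le2k^2/R$. In both cases
$$|w_1-w_2|\le2k^2(3\varepsilon)^{\eta_0}.$$
This proves (ii). Since $v$ is bounded on $Z_k^0$, the exponent may later be decreased.

*Solvability and the gap.* In the remaining steps we replace each closed set $Z$ by countably many closed subsets that cover its tame points. If $v$ is finite on $Z$, we use the subsets
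$$\{\pi\in Z: e_\pi(v(\pi),l)=0\},\qquad\{\pi\in Z: e_\pi(v(\pi),R)\ge R^{-l}\text{ for all }R\ge l\},\qquad l\in\mathbb N.$$
They are closed because $v$ is continuous on $Z$, and they cover the tame points by (T2). The problem is solvable on sets of the first kind and unsolvable on sets of the second kind. If both values are finite on $Z$, we subdivide further by the conditions $v^P=v^D$ and $v^P-v^D\ge1/l$. This proves (i).

*The solution sets.* Now $S$ is either empty throughout $Z$ or non-empty throughout $Z$. Assume the latter. Then $S(\pi)$ is the zero set of a function $\rho_\pi$, namely $\max_t(b_t-a_t'x)_+$ or $r_\pi(x,v^P(\pi))$. This function is jointly continuous on $Z\times\mathbb R^n$. Let $Z_l$ be the set of $\pi\in Z$ such that, for all $Q\ge l$,
$$\|x\|\le Q\ \text{ and }\ \rho_\pi(x)<Q^{-l}\quad\Longrightarrow\quad\operatorname{dist}(x,S(\pi))\le1/Q.\tag{1}$$

The set $Z_l$ is closed. Indeed, let $\pi^j\to\pi$ with $\pi^j\in Z_l$. If the premise of (1) holds for $\pi$, then it holds for $\pi^j$ when $j$ is large. So there are points $y^j\in S(\pi^j)$ within $1/Q$ of $x$, and their cluster points belong to $S(\pi)$.

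For tame $\pi\in Z$, the function
$$Q\mapsto\min\big(\{1\}\cup\{\rho_\pi(x):\|x\|\le Q,\ \operatorname{dist}(x,S(\pi))\ge1/Q\}\big)$$
is positive and definable. By (T2), applied to its reciprocal, $\pi$ lies in some $Z_l$.

Finally, let $\pi^1,\pi^2\in Z_l$ be at distance $\varepsilon\in(0,1]$, and let $x\in S(\pi^1)$ with $\|x\|\le R$. By (ii), $\rho_{\pi^2}(x)\le C_1\varepsilon^{\eta_1}$, where $\eta_1>0$ depends only on $Z$, and $C_1$ only on $Z$ and $R$. For small $\varepsilon$, the number $Q=(2C_1\varepsilon^{\eta_1})^{-1/l}$ exceeds both $l$ and $R$. Then (1) gives (iii) with exponent $\eta_1/l$. ∎

**Corollary 1** *Let $\pi(\cdot)$ be a family of tame parameters over a Baire space $X$. There is an open dense subset of $X$ each of whose points has a neighborhood that is mapped into a single set $Z$ of Theorem 1. In particular, the stable points are dense in $X$.*

*Proof* The preimages of the sets $Z$ form a countable closed cover of $X$. By the Baire property, the union of their interiors is dense. ∎

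For instance, $X$ can be any closed subset of $\Pi_M$, with $M$ quasianalytic. The conclusion holds even if every member of $X$ is unstable in $\Pi$.

## 4 The duality gap for tame data

In this section $T=[0,1]^d$. An *arc multiplier* $\Lambda$ consists of polynomial maps
$$\lambda_i:[0,1]\to\mathbb R_+,\qquad t^i:[0,1]\to T,\qquad i=0,\dots,n.$$
For a smooth function $u$ on $T$, let $\Lambda_j(u)$ be the coefficient of $s^j$ in the Taylor expansion at $s=0$ of $\sum_i\lambda_i(s)u(t^i(s))$. It is a linear combination of derivatives of $u$, of order at most $j$, at the points $t^i(0)$.

For smooth data we introduce the following problem, whose variables are $m\in\{0,1,\dots\}$ and $\Lambda$:
$$D^\sharp:\quad\text{Max }\Lambda_m(b)\quad\text{s.t. }\Lambda_m(a)=c,\qquad\Lambda_j(a)=0_n,\ \ \Lambda_j(b)=0\quad(j<m).$$
Checking these constraints requires finitely many derivatives of the data at $n+1$ indices. For $m=0$ we recover $D$, restricted to multipliers supported on at most $n+1$ points.

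**Lemma 3** *Let $\pi$ be tame, with $\gamma=(a,b)$ of class $\mathcal C^\infty$. Then $z\in\operatorname{cl}N$ if and only if there are $m$ and $\Lambda$ such that $\Lambda_m(\gamma)=z$ and $\Lambda_j(\gamma)=0_{n+1}$ for all $j<m$.*

*Proof* If such $m$ and $\Lambda$ exist, then $z$ is the limit, as $s\downarrow0$, of the points $s^{-m}\sum\lambda_i(s)\gamma(t^i(s))\in N$.

Conversely, let $z\in\operatorname{cl}N$. By Carathéodory's theorem and (T1), there are definable functions $\mu_i(s)\ge0$ and $\tau^i(s)\in T$ on $(0,1)$, $i=0,\dots,n$, with
$$\Big\|\sum_i\mu_i(s)\gamma(\tau^i(s))-z\Big\|\le s.$$
By (T2) and (T3), there are points $\bar\tau^i\in T$ and an integer $k$ such that $\mu_i(s)\le s^{-k}$ and $\|\tau^i(s)-\bar\tau^i\|\le s^{1/k}$ for small $s$.

Let $\ell=k(k+1)$, and let $\gamma_i$ be the Taylor polynomial of $\gamma$ of degree $\ell-1$ at $\bar\tau^i$. Choose $L$ with $\|\gamma(t)-\gamma_i(t)\|\le L\|t-\bar\tau^i\|^\ell$ on $T$ for all $i$. For small $s$, the point $(\mu(s),\tau(s))$ solves the semialgebraic system
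$$\begin{gathered}
\mu_i\ge0,\qquad\tau^i\in T,\qquad\mu_i\|\tau^i-\bar\tau^i\|^\ell\le s\qquad(i=0,\dots,n),\\
\Big\|\sum_i\mu_i\gamma_i(\tau^i)-z\Big\|\le\big(1+(n+1)L\big)s.
\end{gathered}\tag{2}$$
Moreover, every solution of (2) satisfies $\|\sum\mu_i\gamma(\tau^i)-z\|\le(1+2(n+1)L)s$.

Select a solution of (2) that is semialgebraic in $s$. Near $0$ it is given by convergent Puiseux series [2]. Substitute $s=\sigma^q$ for a suitable integer $q\ge1$, and multiply the $\mu_i$ by a suitable power $\sigma^m$. We obtain functions $\lambda_i(\sigma)$ and $t^i(\sigma)$, analytic at $0$, such that for small $\sigma\ge0$ we have $\lambda_i(\sigma)\ge0$, $t^i(\sigma)\in T$ and
$$\sum_i\lambda_i(\sigma)\gamma(t^i(\sigma))=\sigma^mz+O(\sigma^{m+1}).\tag{3}$$

Truncate these power series at a degree that is at least $m$. Choose the degree so large that the leading term of each non-zero series among $\lambda_i$, $t^i_j$ and $1-t^i_j$ is retained. The resulting polynomials still satisfy $\lambda_i\ge0$ and $t^i\in T$ on some interval $[0,\sigma_0]$. They still satisfy (3), because $\gamma$ is Lipschitz. Putting $\sigma=\sigma_0s$ and dividing the $\lambda_i$ by $\sigma_0^m$, we obtain $\Lambda$. ∎

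**Theorem 2** *Let $T=[0,1]^d$, and let $\pi$ be tame with $\mathcal C^\infty$ coefficients. Then:*

(i) *If $P$ is bounded, then $D^\sharp$ is solvable and its value is $v^P(\pi)$.*

(ii) *If $P$ is unbounded, then $D^\sharp$ is inconsistent.*

(iii) *$P$ is inconsistent if and only if there are $m$ and $\Lambda$ with $\Lambda_m(a,b)=(0_n,1)$ and $\Lambda_j(a,b)=0_{n+1}$ for all $j<m$.*

*Proof* If $x$ is feasible for $P$ and $(m,\Lambda)$ is feasible for $D^\sharp$, then
$$0\le\sum_i\lambda_i(s)\big(a_{t^i(s)}'x-b_{t^i(s)}\big)=s^m\big(c'x-\Lambda_m(b)\big)+O(s^{m+1}).$$
Hence $\Lambda_m(b)\le c'x$. This proves (ii) and one inequality in (i).

If $v^P$ is finite, we can write $(c,v^P)=\lim_j\big(z^j-\beta_j(0_n,1)\big)$ with $z^j\in N$ and $\beta_j\ge0$. Taking the scalar product with $(x,-1)$ gives $\limsup\beta_j\le c'x-v^P$ for every feasible $x$. Thus $\beta_j\to0$, and $(c,v^P)\in\operatorname{cl}N$. Lemma 3 now gives (i). Applied to $z=(0_n,1)$, it also gives (iii). ∎

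*Example 1* Let $T=[0,1]$, $a_t=(t,t^2)$, $b_t=0$ and $c=(1,0)$. Then $v^P=0$ and $D$ is inconsistent, so $\pi\in\Pi_{BI}$. The single arc $\lambda_0(s)=1$, $t^0(s)=s$, with $m=1$, solves $D^\sharp$ with value $0$.

The gap can also be closed numerically. Let $T_m=T\cap m^{-1}\mathbb Z^d$, and consider the ordinary linear programs
$$w_m(\pi)=\inf\{c'x:\ a_t'x\ge b_t\ (t\in T_m),\ \|x\|\le\log m\}.$$

**Proposition 1** *If $T=[0,1]^d$ and $\pi$ is tame, then $w_m(\pi)\to v^P(\pi)$, whatever the duality state of $\pi$.*

*Proof* Each feasible point of $P$ is feasible in the $m$th program for large $m$. Hence $\limsup w_m\le v^P$.

Let $\alpha<v^P$ be real. By (T2) and (T3), there is $k$ such that $e^P_\pi(\alpha,R)\ge R^{-k}$ for large $R$, and the modulus of continuity of $(a,b)$ is at most $s^{1/k}$ for small $s$. Suppose that $m$ is large and $w_m\le\alpha$. A minimizer $x$ of the $m$th program then satisfies
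$$(\log m)^{-k}\le r_\pi(x,\alpha)\le(1+\log m)\,m^{-1/k},$$
which is impossible for large $m$. Hence $\liminf w_m\ge\alpha$. ∎

## 5 The partition for continuous and smooth data

In this section $E$ denotes one of two Banach spaces:

- $\mathcal C(T)$, where $T$ is any infinite compact Hausdorff space;
- $E_M$, where $T=[0,1]^d$ and $M$ is a non-quasianalytic weight sequence.

An *$E$-family* is a continuous map into $E^n\times E\times\mathbb R^n$.

In both cases $E$ contains non-zero functions $u_0,u_1,\ldots\ge0$ with pairwise disjoint supports. In the first case this follows from Urysohn's lemma, since $T$ contains infinitely many pairwise disjoint non-empty open sets. In the second case it follows from Lemma 2(ii).

**Lemma 4** *Let $\varphi_k\ge0$ and $\beta_k$, $k\ge1$, be bounded continuous functions on a topological space $X$. There is an $E$-family whose objective is $x_1$ and whose non-trivial constraints are, up to positive factors,*
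$$x_2\ge0,\qquad x_1+\varphi_k(p)x_2\ge\beta_k(p)\quad(k\ge1).\tag{4}$$
*Its dual value is $v^D(\pi(p))=\sup\{\beta_k(p):\varphi_k(p)=0\}$.*

*Proof* Define $(a,b)$ by
$$a_t'x-b_t=u_0(t)x_2+\sum_{k\ge1}\varepsilon_ku_k(t)\big(x_1+\varphi_k(p)x_2-\beta_k(p)\big).\tag{5}$$
Here the constants $\varepsilon_k>0$ are so small that the coefficients converge in $E$, uniformly in $p$. At each $t$ at most one of the $u_k$ is non-zero, so the constraints are as stated.

A dual feasible point amounts to finitely many multipliers $\mu_k\ge0$ with $\sum_{k\ge1}\mu_k=1$ and $\mu_0+\sum_{k\ge1}\mu_k\varphi_k(p)=0$. Only indices with $\varphi_k(p)=0$ can be used, and the formula follows. ∎

We call a pair of functions $f,g:X\to[-\infty,+\infty]$ *admissible* if $g\le f$ and the sets $\{f<\alpha\}$ and $\{g>\alpha\}$ are $F_\sigma$ for all $\alpha\in\mathbb R$.

**Theorem 3** *Let $X$ be metrizable. There is an $E$-family over $X$ with $v^P(\pi(p))=f(p)$ and $v^D(\pi(p))=g(p)$ for all $p$ if and only if $(f,g)$ is admissible.*

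*Proof* Necessity follows from weak duality and Lemma 1(iii).

Let $(f,g)$ be admissible. Write the sets $\{f<q\}$ and $\{g>q\}$, for $q$ rational, as countable unions of closed sets. This gives sequences $(A_i,q_i)_{i\ge1}$ and $(B_k,r_k)_{k\ge1}$ of closed sets, possibly empty, and rational numbers, such that
$$f(p)=\inf\{q_i:p\in A_i\},\qquad g(p)=\sup\{r_k:p\in B_k\}.\tag{6}$$
Since $g\le f$,
$$q_i<r_k\quad\Longrightarrow\quad A_i\cap B_k=\emptyset.\tag{7}$$

Fix a metric on $X$ bounded by $1$, with $\operatorname{dist}(p,\emptyset)=1$. Put
$$R_i=2^i(1+|q_i|),\qquad\omega_i(\beta)=(\beta-q_i)_+/R_i.$$
Then $\sum_i\omega_i(\beta)<\infty$ for each $\beta\in\mathbb R$. We apply Lemma 4 to two countable groups of pairs $(\varphi,\beta)$.

(a) For each $k$, take $\beta=r_k$ and
$$\varphi=\operatorname{dist}(\cdot,B_k)+\sum_{i:\,q_i<r_k}\omega_i(r_k)\psi_{ik}.$$
Here $\psi_{ik}:X\to[0,1]$ is continuous, equal to $0$ on $B_k$ and to $1$ on $A_i$. It exists by (7).

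(b) For each rational $\beta$ and each integer $m\ge1$, take
$$\varphi_{\beta,m}=\frac1m+\sum_i\omega_i(\beta)\big(1-m\operatorname{dist}(\cdot,A_i)\big)_+.$$

The $k$th function in (a) vanishes exactly on $B_k$, and the functions in (b) never vanish. Hence $v^D(\pi(p))=g(p)$.

If $p\in A_i$, then $\varphi(p)\ge\omega_i(\beta)$ for every pair in (a) and (b). So the point $(q_i,R_i,0,\dots,0)$ is feasible, and (6) gives $v^P(\pi(p))\le f(p)$.

Finally, let $\beta<f(p)$ be rational. If $\omega_i(\beta)>0$, then $q_i<f(p)$, and so $p\notin A_i$. By dominated convergence, $\varphi_{\beta,m}(p)\to0$ as $m\to\infty$. Every feasible point therefore satisfies $x_1\ge\beta$. Hence $v^P(\pi(p))\ge f(p)$. ∎

In Theorem 3, $X$ may be the whole parameter space for any other number of variables and any other index set. That space can therefore be mapped continuously into the $\mathcal C^\infty$ problems with two variables on $[0,1]$, in a way that preserves both optimal values.

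**Corollary 2** *Let a metrizable space $X$ be partitioned into six possibly empty sets $X_{BB},\dots,X_{II}$. These are the sets of points in the six states for some $E$-family if and only if both of the following hold:*

(i) *$X^P:=X_{BB}\cup X_{BI}\cup X_{UI}$ and $X^D:=X_{BB}\cup X_{IB}\cup X_{IU}$ are $F_\sigma$;*

(ii) *$X_{UI}$ and $X_{IU}$ are $F_{\sigma\delta}$.*

*Proof* In a family, these four sets are $\{v^P<+\infty\}$, $\{v^D>-\infty\}$, $\{v^P=-\infty\}$ and $\{v^D=+\infty\}$. So necessity follows from Lemma 1(iii). The four sets determine the partition, so for sufficiency it is enough to realize them.

Write $X^P=\bigcup_{i\ge1}A_i$ and $X^D=\bigcup_{i\ge1}B_i$ as increasing unions of closed sets, and let $B_0=\emptyset$. The $F_\sigma$ sets
$$G=\bigcup_i(A_i\setminus B_{i-1}),\qquad H=\bigcup_i(B_i\setminus A_i)$$
are disjoint, and they contain $X_{UI}$ and $X_{IU}$, respectively. By (ii), there are decreasing sequences of $F_\sigma$ sets $U_j\subset G\setminus B_j$ and $V_j\subset H\setminus A_j$ whose intersections are $X_{UI}$ and $X_{IU}$. Define
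$$f(p)=\inf\big(\{i:p\in A_i\}\cup\{-j:p\in U_j\}\big),$$
$$g(p)=\sup\big(\{-i:p\in B_i\}\cup\{j:p\in V_j\}\big).$$

If $p\in B_i\cap U_j$ or $p\in A_i\cap V_j$, then $j<i$. Moreover, no $U_j$ meets any $V_l$. Hence $g\le f$, and the pair is admissible. The family given by Theorem 3 realizes the four sets. ∎

The next result sharpens the statement in [8] that the states are neither open nor closed.

**Corollary 3** *Let $T$ be infinite. Then, in $\Pi$:*

(i) *$\Pi_{BB}$ is $F_\sigma$ but not $G_\delta$, and $\Pi_{II}$ is $G_\delta$ but not $F_\sigma$.*

(ii) *$\Pi_{UI}$ and $\Pi_{IU}$ are $F_{\sigma\delta}$ but not $G_{\delta\sigma}$.*

(iii) *$\Pi_{BI}$ and $\Pi_{IB}$ are $G_{\delta\sigma}$ but not $F_{\sigma\delta}$.*

*Proof* The upper bounds follow from Corollary 2, applied to the identity map of $\Pi$. For example, $\Pi_{BI}=X^P\setminus(X^D\cup\Pi_{UI})$.

For the lower bounds take $X=[0,1]$, and recall that continuous preimages preserve Borel classes. For (i), let $X_{BB}$ be the set of rationals and $X_{II}$ its complement. For (ii) and (iii), take a set $W\subset X$ that is $F_{\sigma\delta}$ but not $G_{\delta\sigma}$ [13, Section 22]. Then realize $(W,X\setminus W)$ first as $(X_{UI},X_{BI})$ and then as $(X_{IU},X_{IB})$. ∎

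With one more variable, every admissible pair on $[0,1]$ occurs along a line segment.

**Theorem 4** *Let $n\ge3$, let $T=[0,1]^d$, and let $M$ be a non-quasianalytic weight sequence. For every admissible pair $(f,g)$ on $[0,1]$ there are $\pi^0,\pi^1\in\Pi_M$, with the same $b$ and $c$, such that $(1-p)\pi^0+p\pi^1$ has primal value $f(p)$ and dual value $g(p)$ for all $p\in[0,1]$.*

*Proof* All our functions depend only on the first coordinate of the index, which we denote by $t$. We first build a system in $x_1,x_2$ that is quadratic in $p$. Take $(A_i,q_i)$ and $(B_k,r_k)$ as in (6). The sets are now compact.

Choose pairwise disjoint open intervals $I_k\subset(0,\frac12)$ and affine bijections $z_k:I_k\to(-1,2)$. By Lemma 2(ii), there are non-negative $u_k,w_k\in E_M$ that are positive exactly on $I_k$ and on $I_k\setminus z_k^{-1}(B_k)$, respectively. Put
$$h_k(p,t)=(p-z_k(t))^2+w_k(t)/u_k(t),\qquad p\in[0,1],\ t\in I_k.$$
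This continuous function vanishes exactly when $z_k(t)=p\in B_k$. It is at least $\frac14$ when $z_k(t)\notin[-\frac12,\frac32]$. By (7) and compactness, there are therefore constants $\kappa_{ik}\ge0$ with $\kappa_{ik}h_k\ge r_k-q_i$ on $A_i\times I_k$. Put
$$R_i=i(1+|q_i|)+\max_{k\le i}\kappa_{ik},\qquad L_k=1+\max_{i\le k}\kappa_{ik}.$$
Then $R_iL_k\ge\kappa_{ik}$ for all $i$ and $k$.

We minimize $x_1$ subject to $x_2\ge0$ and two groups of constraints:

(a) $x_1+L_kh_k(p,t)x_2\ge r_k$, for $k\ge1$ and $t\in I_k$;

(b) $x_1+\big(s+L(p-z)^2\big)x_2\ge\beta$, for every *valid* quadruple $(s,L,z,\beta)$.

A quadruple of rationals with $s,L>0$ is called valid if $q_i+(s+L(y-z)^2)R_i\ge\beta$ for all $i$ and all $y\in A_i$.

As in Lemma 4, the dual value is $\sup\{r_k:p\in B_k\}=g(p)$. If $p\in A_i$, then $(q_i,R_i)$ is feasible. So the primal value is at most $f(p)$.

For the reverse inequality, fix $p$ and rationals $\beta<f(p)$ and $s>0$. The set $J=\{i:q_i+sR_i<\beta\}$ is finite, and $p\notin A_i$ for $i\in J$. Choose, in this order:

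- $\theta>0$ such that $|y-p|>2\theta$ for all $y\in A_i$ and $i\in J$;
- a rational $L>0$ with $L\theta^2\ge\beta-q_i$ for all $i\in J$;
- a rational $z$ with $|z-p|<\theta$ and $L(p-z)^2\le s$.

Since $R_i\ge1$, the quadruple $(s,L,z,\beta)$ is valid. Every feasible point therefore satisfies $x_1+2sx_2\ge\beta$. Letting $s\to0$ and then $\beta\to f(p)$, we see that the primal value is $f(p)$.

We now make the system affine in $p$. Add the two constraints $\pm(x_3-px_2)\ge0$. In (a) and (b), replace each expression $(p-z)^2x_2$ by
$$z^2x_2+(p-2z)x_3=(p-z)^2x_2+(p-2z)(x_3-px_2).$$
The primal value is clearly unchanged. In the dual, the added multiples of $x_3-px_2$ are absorbed by the multipliers of the two new constraints. The total coefficient of this form must then vanish, because neither the objective nor the original constraints involve $x_3$. So the dual value is unchanged too.

Finally, multiply the $k$th block of (a) by $u_k(t)$. Assign to the countably many other constraints pairwise disjoint open intervals in $(\frac12,1)$, and multiply each constraint by the function that Lemma 2(ii) provides for its interval. All the resulting coefficients are affine functions of $p$ with values in $E_M$, and the right-hand sides do not depend on $p$. Summing with small positive factors, as in (5), we obtain the segment. ∎

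*Example 2* Choose five pairwise disjoint countable dense subsets of $[0,1]$. On them, let $(f,g)$ take the values
$$(0,0),\quad(-\infty,-\infty),\quad(+\infty,+\infty),\quad(0,-\infty),\quad(+\infty,0),$$
respectively, and let $(f,g)=(+\infty,-\infty)$ elsewhere. The sets $\{f<\alpha\}$ and $\{g>\alpha\}$ are countable, so the pair is admissible.

In the family given by Theorem 3, and in the segment given by Theorem 4, each of the six states is dense. No point is stable, even if only the state of $P$, or only that of $D$, is taken into account.

## 6 The dichotomy

To state that no dual and no method can work, we need wide definitions of both.

A *$\sigma$-compact dual* on $\Pi_M$ consists of a $\sigma$-compact space $Y$ and an $F_\sigma$ set $\Gamma\subset\Pi_M\times Y\times\mathbb R$. We read $(\pi,y,\alpha)\in\Gamma$ as "$y$ is dual feasible for $\pi$, with value $\alpha$". The dual is *exact* if
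$$v^P(\pi)=\sup\{\alpha:(\pi,y,\alpha)\in\Gamma\text{ for some }y\in Y\}$$
whenever $P$ is consistent. No convexity is required. The definition admits any finite number of real variables and indices, with no bound on that number. It also admits measures and distributions as variables, since these range over countable unions of weak\* compact balls.

A *sampling method* is a sequence of deterministic procedures $\mathcal A_1,\mathcal A_2,\dots$ Each procedure receives $c$ and asks, possibly adaptively, for finitely many exact values of $a$, $b$ or their derivatives. It then returns an extended real number that depends only on $c$ and on the answers. Neither continuity nor computability is required.

**Theorem 5** *Let $n\ge2$, let $T=[0,1]^d$, and let $M$ be a weight sequence. The following statements are equivalent:*

(i) *$M$ is quasianalytic.*

(ii) *In every family in $\Pi_M$ over a Baire space, the stable points form an open dense set.*

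(iii) *Each duality state is an $F_\sigma$ subset of $\Pi_M$.*

(iv) *There is an exact $\sigma$-compact dual on $\Pi_M$.*

(v) *There is a sampling method with $\mathcal A_m(\pi)\to v^P(\pi)$ for all $\pi\in\Pi_M$.*

*If $n\ge3$, they are also equivalent to:*

(vi) *Every line segment in $\Pi_M$, regarded as a family over $[0,1]$, has a stable point.*

*Proof* Assume (i). By Lemma 2(i), all the elements of $\Pi_M$ are tame. Corollary 1 gives (ii) and (vi), Theorem 1 gives (iii), and Proposition 1 gives (v).

For (iv) we use $D^\sharp$. For each $m$ and each bound on the degrees, the arc multipliers form a closed subset of a finite-dimensional space. On this set, $\Lambda_j(u)$ is jointly continuous in $\Lambda$ and $u\in E_M$. Taking for $Y$ the disjoint union of these sets, we see that $D^\sharp$ is a $\sigma$-compact dual. It is exact by Theorem 2.

Now assume that (i) fails. Example 2 disproves (ii), and also (vi) when $n\ge3$. By the Baire property, (iii) implies (ii), so (iii) fails as well.

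For (iv) and (v), let $X=\{0,1\}^{\mathbb N}$, and apply Lemma 4 to the system
$$x_2\ge0,\qquad x_1\ge0,\qquad x_1+x_2/k\ge p_k\quad(k\ge1).$$
Here $v^D(\pi(p))=0$ and $v^P(\pi(p))=\limsup_kp_k$. The set $W=\{p:v^P(\pi(p))>0\}$ has a countable dense complement in $X$. If $W$ were $F_\sigma$, it would be meager, because its interior is empty. Then $X$ would be meager, contrary to Baire's theorem. So $W$ is not $F_\sigma$.

If (iv) held, then $W$ would be the projection onto $X$ of the $F_\sigma$ set
$$\{(p,y,\alpha):\ \alpha>0,\ (\pi(p),y,\alpha)\in\Gamma\}.$$
Projection along a compact factor preserves closed sets, and $Y\times\mathbb R$ is $\sigma$-compact. So $W$ would be $F_\sigma$, a contradiction.

Finally, suppose that (v) holds. The series (5) converges in $\mathcal C^\infty(T)$, and its terms have pairwise disjoint supports. Hence each value of the data, or of one of their derivatives, depends on at most one coordinate of $p$. A run of $\mathcal A_m$ on $\pi(p)$ therefore involves only finitely many coordinates, and so $p\mapsto\mathcal A_m(\pi(p))$ is locally constant. Then
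$$W=\bigcup_{l}\bigcap_{m\ge l}\big\{p:\mathcal A_m(\pi(p))\ge\tfrac12\big\}$$
is $F_\sigma$, again a contradiction. ∎

When $M$ is not quasianalytic, (iv) and (v) thus fail already on a compact set of problems that involve only two variables, and for which both $P$ and $D$ are solvable with values in $\{0,1\}$.
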